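# Volume of the Credal Sets Determined by Events in the Euclidean and Kullback-Leibler Neighbourhood Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A Euclidean or Kullback-Leibler ball of probability measures lies inside the polytope determined by its lower probabilities of events. We ask how much larger that polytope is, for balls of strictly positive measures on $n$ outcomes as $n\to\infty$. For the Euclidean model the ratio of the volumes is asymptotic to $c_0n^{-1/6}(2e/\pi)^{n/2}$, where $c_0=\sqrt\pi/(3^{1/3}\Gamma(1/3))$. For the Kullback-Leibler model with uniform centre and radius $\delta$ it is larger by the factor $e^{n\delta/18}$, and no choice of centres lowers the exponential rate. We also find the fraction of the enclosing total variation ball that is filled by the polytope of an $L_r$ model. It has a positive limit for $1<r<2$, has order $n^{-1/6}$ for $r=2$, and is exponentially small for $r>2$. The transition at the Euclidean distance is governed by the enumeration of forests.

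**Keywords:** distortion model, credal set, lower probability, volume, total variation, random forest

## 1. Introduction

Distortion models make a probability measure robust by replacing it with a ball around it [10]. Montes [9] studied the balls of the Euclidean distance and of the Kullback-Leibler (KL) divergence, and showed that both are 2-monotone on events although not on gambles. Each model therefore comes with two credal sets: the ball, and the polytope determined by its restriction to events. The polytope is the smallest 2-monotone outer approximation of the ball. It is the model that one actually uses when lower previsions are computed by the Choquet integral.

Figures 1 and 2 in [9] draw both sets for three outcomes, where the Euclidean polytope exceeds the ball by about ten per cent. Our goal is to determine what becomes of these pictures when there are many outcomes. As in [9], all the balls are assumed to consist of strictly positive measures.

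The answer has two sides. The Euclidean polytope is exponentially larger than the ball it comes from. On the other hand, it fills a fraction of about $0.917\,n^{-1/6}$ of a *total variation* ball. In volume, the restriction to events thus turns the Euclidean model almost into a total variation model, and we show that $r=2$ is the last exponent for which this happens to an $L_r$ model.

Several earlier works are related. Delbaen [4] compared the KL lower prevision with its Choquet counterpart on atomless spaces, and Sale, Caprio and Hüllermeier [13] discussed the merits and limits of volume as a measure of imprecision. Permutation-invariant polytopes of our kind are permutohedra. Their volumes have exact expressions [3, 12], but these are sums of exponentially many terms. Perlman [11] compared the regular permutohedron with its circumscribed ball, and his "maximal permutohedron" appears to be a dilate of our Euclidean polytope. The closest asymptotic result we know is by Doležalová and Vybíral [5], who gave exponential lower bounds for the ratio between the volumes of weak $\ell_p$ and $\ell_p$ balls when $p\le2$. We have not found asymptotic formulas for the polytopes considered here.

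We borrow three ideas. Zonotopes are classically measured by counting forests (see [12]), and the number of forests has a transition described by a stable law, found by Britikov [2] (see also [8]). Ordered coordinates are represented by exponential variables, as Kabluchko, Prochno and Sonnleitner [7] do for Lorentz balls. Finally, the comparison with total variation was suggested by an example of Dümbgen, Samworth and Schuhmacher [6], in which the best log-concave approximation of a Student $t_2$ law is a Laplace law.

After some preliminaries in Section 2, we treat the Euclidean model in Section 3 and the KL model in Section 4. Section 5 makes the comparison with total variation, and Section 6 concludes.

## 2. Preliminaries

Let $\mathcal X=\{1,\dots,n\}$, and let $\mathbb P^*(\mathcal X)$ be the set of strictly positive probability measures on it. Limits are taken as $n\to\infty$, and $\sim$ means that the ratio tends to one.

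### 2.1. Distortion Models and Their Restriction to Events

Given a distorting function $d$, a centre $P_0$ and a radius $\delta>0$, let $B_d=B_d^\delta(P_0)=\{P\mid d(P,P_0)\le\delta\}$. We call the ball *admissible* if $B_d\subseteq\mathbb P^*(\mathcal X)$. Its lower and upper envelopes $\underline P_d,\overline P_d$ determine

$$\mathcal M_d=\{P\mid P(A)\ge\underline P_d(A)\ \forall A\}=\{P\mid P(A)\le\overline P_d(A)\ \forall A\}.$$

On $H=\{x\in\mathbb R^n\mid\sum_i x_i=0\}$ and its translates, vol denotes Lebesgue measure in the first $n-1$ coordinates. For $n=1$, a point has volume one. We study

$$\Lambda_d=\operatorname{vol}\mathcal M_d/\operatorname{vol}B_d .$$

The subscripts $E$, $KL$ and $TV$ refer to $\|P-P_0\|_2$, to $\sum_iP(\{i\})\log\frac{P(\{i\})}{P_0(\{i\})}$ and to $\max_A|P(A)-P_0(A)|$.

### 2.2. Symmetric Polytopes

Write $x_{(1)}\ge\dots\ge x_{(n)}$ for the ordered coordinates of $x$, and $S_j=x_{(1)}+\dots+x_{(j)}$. For $b=(b_1,\dots,b_{n-1})$ put

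$$K(b)=\{x\in H\mid S_j\le b_j\text{ for }1\le j<n\}.$$

Let $b_j^E=\sqrt{j(n-j)}$ and $\mathcal B=\{x\in H\mid\sum_ix_i^2\le n\}$. By [9, Cor. 3], an admissible Euclidean ball has $\overline P_E(A)=P_0(A)+\delta b^E_{|A|}/\sqrt n$. Hence $\Lambda_E=\operatorname{vol}K(b^E)/\operatorname{vol}\mathcal B$, whatever $P_0$ and $\delta$ are. Here

$$\operatorname{vol}\mathcal B=\frac{(\pi n)^{(n-1)/2}}{\sqrt n\,\Gamma(\frac{n+1}2)}\sim\frac{(2\pi e)^{n/2}}{\sqrt2\,\pi n}.\tag{1}$$

Throughout, we write

$$u=j-\frac n2,\qquad m=\lfloor n/2\rfloor,\qquad L=\log^2n,\qquad V_n=\frac{(2e)^n}{2\pi n}.$$

### 2.3. Auxiliary Results

We use three standard facts, in which $c$ is a positive absolute constant.

- *Bernstein's inequality* [15, Sec. 2.8]. For independent standard exponential variables $\xi_i$,
$$\Pr\Big(\Big|\sum a_i(\xi_i-1)\Big|>t\Big)\le2\exp\big(-c\min\{t^2/\|a\|_2^2,\ t/\|a\|_\infty\}\big).$$
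- *Borell's lemma* [1]. A coordinate $X$ of a uniform point in a convex body satisfies $\Pr(|X|>t\sqrt{EX^2})\le2e^{-ct}$.
- *Gnedenko's local limit theorem* [14, Secs. 49–50]. Let $\Sigma_k$ be a sum of $k$ i.i.d. integer variables of span one. If $(\Sigma_k-a_k)/s_k$ converges in law to a normal or stable density $f$, then $s_k\Pr(\Sigma_k=l)-f((l-a_k)/s_k)\to0$ uniformly in $l$.

Let $g$ be the stable density whose characteristic function is $\exp(-\frac23(1+i)t^{3/2})$ for $t\ge0$:

$$g(\lambda)=\frac1\pi\int_0^\infty e^{-\frac23t^{3/2}}\cos\big(\lambda t+\tfrac23t^{3/2}\big)\,dt .$$

It is continuous and positive, and

$$g(0)=\frac{\Gamma(5/3)}\pi\operatorname{Re}\big(\tfrac23(1+i)\big)^{-2/3}=\frac1{3^{1/3}\Gamma(1/3)}.$$

We put $c_0=\sqrt\pi\,g(0)\approx0.4587$.

Finally, let $\omega(t)=\frac12(\sqrt{1+t^2}-t)$. For $t>0$ we have $t+\sqrt{1+t^2}<e^t$, so $e^{-t}/2<\omega(t)$. For $0<p\le\frac12$, differentiation gives

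$$\min_{t\ge0}\{tp+\omega(t)\}=\sqrt{p(1-p)},\qquad \min_{t\ge0}\{tp+\tfrac12e^{-t}\}=p(1-\log2p)=:\ell(p).\tag{2}$$

Extend $\ell$ by $\ell(1-p)=\ell(p)$. It follows that $\ell(p)/\sqrt{p(1-p)}<1$ for $p\ne\frac12$. This ratio tends to zero at both ends of $(0,1)$.

## 3. Restriction to Events of the Euclidean Model

Since $b_j^E\le n/2-u^2/n$, the Euclidean polytope has an outer approximation with quadratic bounds. We first compute the volume of such approximations, and then show that they lose asymptotically nothing.

### 3.1. Volume of a Quadratic Model

For $\theta\ge0$ and $2|\gamma|<2-\theta$, define

$$q_j=\frac n2+\gamma u-\theta\frac{u^2}n,\qquad\alpha=\frac{2\theta}n,\qquad a_\pm=\frac n4(2-\theta\pm2\gamma).$$

Let $f_{n,k}$ be the number of forests on $\mathcal X$ consisting of $k$ unrooted trees.

**Proposition 1** *It holds that*

$$\operatorname{vol}K(q)=\sum_{k=1}^nf_{n,k}\,\alpha^{n-k}v_{k-1},\qquad v_d=\frac1{d!}\sum_{i=0}^d\binom di^2a_-^ia_+^{d-i}.$$

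**Proof** We have $q_j=\alpha j(n-j)/2+a_-(1-j/n)+a_+j/n$. Regard each term as a function of an event of cardinality $j$, with value zero on $\emptyset$ and $\mathcal X$. All three functions are submodular. Up to translation, their cores are $\sum_{i<l}\alpha[0,e_i-e_l]$, $a_-\Delta$ and $-a_+\Delta$, where $\Delta$ is the probability simplex. The support function of such a core is the Choquet integral, which is additive in the set function. Thus $K(q)$ is a translate of the Minkowski sum of these three sets.

Let $\pi_{il}$ replace coordinates $i$ and $l$ by their sum. For a compact convex set $C$ in a translate of $H$, Fubini's theorem gives

$$\operatorname{vol}(C+\alpha[0,e_i-e_l])=\operatorname{vol}C+\alpha\operatorname{vol}\pi_{il}C .$$

Apply this to the segments in turn, noting that a segment whose indices are already merged has become a point. We obtain one term for each forest. A forest with $k$ trees contributes $\alpha^{n-k}$ times the volume of $a_-\Delta-a_+\Delta$ in dimension $d=k-1$.

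In the first $d$ coordinates, this last set is $\{y\mid\sum y_i^+\le a_-,\ \sum y_i^-\le a_+\}$. It meets each of the $\binom di$ orthants with $i$ positive signs in a set of volume $a_-^ia_+^{d-i}/(i!\,(d-i)!)$. The total is $v_d$. ∎

Put $D=(\sqrt{a_-}+\sqrt{a_+})^2$ and $\zeta=4\sqrt{a_-a_+}/D\le1$. Parseval's identity for $(\sqrt{a_-}+\sqrt{a_+}e^{it})^d$ gives

$$v_d=\frac{D^d}{d!}\chi_d,\qquad\chi_d=\frac1{2\pi}\int_{-\pi}^\pi\big(1-\zeta\sin^2\tfrac t2\big)^ddt\le1.\tag{3}$$

By Laplace's method, $\chi_d\sim(\pi d)^{-1/2}$ when $d\to\infty$ and $\zeta\to1$. We shall need two regimes:

- **(S)** $\theta\in(0,1)$ is fixed and $\gamma=0$.
- **(C)** $\theta=1+\lambda n^{-1/3}$ with $\lambda\in\mathbb R$ fixed, and $\gamma=O(n^{-1/2})$.

**Proposition 2** *It holds that*

$$\frac{\operatorname{vol}K(q)}{V_n}\sim\begin{cases}\sqrt{(1-\theta)/(2-\theta)}&\text{in (S)},\\[2pt] \sqrt{2\pi}\,e^{-\lambda^3/6}g(\lambda)\,e^{-n\gamma^2/2}\,n^{-1/6}&\text{in (C)}.\end{cases}$$

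**Proof** Let $\tau=\theta$ in (S) and $\tau=1$ in (C), and put $z=\tau e^{-\tau}$. The classical tree series are

$$U:=\sum_{j\ge1}\frac{j^{j-2}z^j}{j!}=\frac{\tau(2-\tau)}2,\qquad\sum_{j\ge1}\frac{j^{j-1}z^j}{j!}=\tau,\qquad\sum_{j\ge1}\frac{j^jz^j}{j!}=\frac\tau{1-\tau},$$

the last one for $\tau<1$. Let $\Sigma_k$ be a sum of $k$ independent copies of a variable $Z$ with $\Pr(Z=j)=j^{j-2}z^j/(j!\,U)$. By Cayley's formula,

$$f_{n,k}=\frac{n!}{k!}z^{-n}U^k\Pr(\Sigma_k=n).$$

With $\mu=\sqrt{UD/\alpha}$, which has order $n$, Proposition 1 becomes

$$\operatorname{vol}K(q)=\frac{n!}D\Big(\frac\alpha z\Big)^n\sum_{k=1}^n\frac{\mu^{2k}}{k!^2}\,k\chi_{k-1}\Pr(\Sigma_k=n).$$

Let $\kappa$ be independent of the sums, with probabilities proportional to $\mu^{2k}/k!^2$ for $k\ge0$. By Stirling's formula, these weights have sum $\sim e^{2\mu}/\sqrt{4\pi\mu}$, the variable $(\kappa-\mu)/\sqrt{\mu/2}$ is asymptotically standard normal, and $\Pr(|\kappa-\mu|>n^{0.6})$ decays faster than any power of $n$. For $|k-\mu|\le n^{0.6}$ we have $k\chi_{k-1}\sim\sqrt{\mu/\pi}$. Therefore

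$$\operatorname{vol}K(q)\sim n!\Big(\frac\alpha z\Big)^n\frac{e^{2\mu}}{2\pi D}\Pr(\Sigma_\kappa=n),\tag{4}$$

provided that the last probability decays only polynomially, as we now verify.

In (S), $D=2\mu=n(2-\theta)$, $EZ=2/(2-\theta)$ and $EZ^2=EZ/(1-\theta)$. Thus $\mu EZ=n$. Applying the local limit theorem and averaging over $\kappa$ gives $\Pr(\Sigma_\kappa=n)\sim(2\pi\sigma^2)^{-1/2}$, where

$$\sigma^2=\mu\operatorname{Var}Z+\frac\mu2(EZ)^2=\frac n{(1-\theta)(2-\theta)}.$$

The factor preceding the probability in (4) is $\sim V_n\sqrt{2\pi n}/(2-\theta)$, and the first formula follows.

In (C), $EZ=2$ and $\Pr(Z=j)\sim\sqrt{2/\pi}\,j^{-5/2}$. Hence, as $t\downarrow0$,

$$\log Ee^{it(Z-2)}\sim\sqrt{2/\pi}\,\Gamma(-\tfrac32)(-it)^{3/2}=-\tfrac43(1+i)t^{3/2}.$$

So $(\Sigma_k-2k)/n^{2/3}$ has limiting density $g$ when $k\sim n/2$. Moreover $D=n(2-\theta)(1-\gamma^2+o(1/n))$, whence

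$$2\mu=n\sqrt{(2-\theta)/\theta}-n\gamma^2/2+o(1).$$

It follows that $(n-2k)/n^{2/3}\to\lambda$ uniformly for $|k-\mu|\le n^{0.6}$. The local limit theorem gives $\Pr(\Sigma_\kappa=n)\sim n^{-2/3}g(\lambda)$. Since

$$\log\theta+\sqrt{(2-\theta)/\theta}=1-(\theta-1)^3/6+O((\theta-1)^4),$$

the factor preceding the probability in (4) is $\sim V_n\sqrt{2\pi n}\,e^{-\lambda^3/6-n\gamma^2/2}$. ∎

### 3.2. The Events That Determine the Volume

We next show that only events with about half of the outcomes matter. For this purpose, we describe a typical point that satisfies the constraints of cardinality $m$ alone. For an integer $k$, put

$$R_k=S_m+kx_{(m+1)}-S_{m+k}.$$

**Lemma 3** *Let $b_m=n/2+O(1)$ and $\mathcal C=\{x\in H\mid S_m\le b_m\}$. Then $\operatorname{vol}\mathcal C=O(V_n)$. Except with a probability that decays faster than any power of $n$, a uniform point of $\mathcal C$ satisfies:*

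1. *$b_m-S_m=O(L)$;*
2. *$S_j=n\ell(j/n)+O\big(L\sqrt{\min\{j,n-j\}}\big)$ for all $1\le j<n$;*
3. *$R_k=k^2/n+\frac23|k|^3/n^2+O(k^4/n^3+L|k|^{3/2}/n)$ for all $|k|\le n/4$.*

*Also, fix $\eta\in(0,\frac14)$ and let $k=\lfloor\eta n\rfloor$. Except with exponentially small probability, $b_m-S_m\le\eta^3n$ and $R_{\pm k}\le(\eta^2+C\eta^3)n$, where $C$ is an absolute constant.*

**Proof** In terms of the gaps $d_i=x_{(i)}-x_{(i+1)}$,

$$S_j=\sum_{i=1}^{n-1}G_{ij}d_i,\qquad G_{ij}=\frac{\min\{i,j\}\,(n-\max\{i,j\})}n.$$

On each of the $n!$ orderings, the map $x\mapsto d$ has Jacobian $n$ and sends $\mathcal C$ onto the simplex $\{d\ge0\mid\sum_iG_{im}d_i\le b_m\}$. Hence

$$\operatorname{vol}\mathcal C=\frac{b_m^{n-1}}{m!\,(n-m-1)!\,(1-m/n)^m(m/n)^{n-m-1}}=O(V_n).$$

Take independent standard exponential variables $\xi_0,\dots,\xi_{n-1}$ with sum $\Xi$. A uniform point of the simplex is given by

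$$d_i=\frac{b_m\xi_i}{\Xi\,G_{im}}=\big(1+O(1/n)\big)\frac n\Xi\cdot\frac{\xi_i}{\min\{i,n-i\}},\qquad b_m-S_m=\frac{b_m\xi_0}\Xi.\tag{5}$$

We shall use $O(n)$ linear forms $\sum a_i\xi_i$. By Bernstein's inequality, each of them is within $L\|a\|_2$ of its mean, outside one event of probability $O(ne^{-cL})$. In particular $n/\Xi=1+O(Ln^{-1/2})$, and item 1 holds.

For item 2, suppose that $j\le m$, the other case being symmetric. The coefficients $G_{ij}/\min\{i,n-i\}$ have sum

$$j+j\sum_{j<i\le m}\frac1i+O(1)=n\ell(j/n)+O(1).$$

They are at most $\min\{1,j/i\}$, so their squares have sum $O(j)$. The prefactor in (5) adds an error $O(L\sqrt n\,\ell(j/n))=O(L\sqrt j)$.

For item 3, note that for $k>0$,

$$R_k=\sum_{l=1}^{k-1}(k-l)d_{m+l},\qquad R_{-k}=\sum_{l=0}^{k-1}(k-l)d_{m-l}.$$

In both cases the coefficients $(k-l)/(n/2-l+O(1))$ have sum $k^2/n+\frac23k^3/n^2+O(k/n+k^4/n^3)$ and Euclidean norm $O(k^{3/2}/n)$. The prefactor adds $O(Lk^2n^{-3/2})=O(Lk^{3/2}/n)$.

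Finally, fix $\eta$. Outside an event of exponentially small probability, Bernstein's inequality gives $\xi_0\le\eta^3n$ and $\Xi\ge(1-\eta)n$, and puts the last two linear forms within $\eta^3n$ of their means. The last assertion follows from (5). ∎

**Theorem 4** *Let $q$ be in regime (S) or (C). Assume that:*

- *(i) $b_j=q_j+O(u^4/n^3+n^{-1/3})$ uniformly for $|u|\le n/4$;*
- *(ii) the ratios $b_j/b_j^E$ are bounded below by a positive constant and, for each fixed $\eta>0$, are at least $1-o(1)$ uniformly for $\eta n\le j\le(1-\eta)n$.*

*Then $\operatorname{vol}K(b)\sim\operatorname{vol}K(q)$.*

**Proof** Let $k_0=\lceil n^{0.7}\rceil$, and let $K^\circ(b)\subseteq\mathcal C$ be defined only by the constraints with $|j-m|\le2k_0$. We claim that, for large $n$, any $x\in K^\circ(b)$ satisfying items 1–3 of Lemma 3 belongs to $K(b)$.

Put $s=\gamma-x_{(m+1)}$. By (i) and items 1 and 3, for $|k|\le n/5$ we have $b_{m+k}-S_{m+k}=sk+T_k$, where

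$$T_k=(1-\theta)\frac{k^2}n+\frac23\frac{|k|^3}{n^2}+O\Big(\frac{k^4}{n^3}+\frac{L|k|^{3/2}}n+L\Big).$$

Fix a small $\eta>0$ and let $k_0\le|k|\le\eta n$. Then $k^4/n^3\le\eta|k|^3/n^2$. The other two errors are $o(|k|^3/n^2)$, and so is $(\theta-1)^+k^2/n$. Consequently

$$\tfrac12|k|\psi(k)\le T_k\le|k|\psi(k),\qquad\psi(k)=(1-\theta)^+\frac{|k|}n+\frac{k^2}{n^2}.$$

The constraints at $k=\pm k_0$ force $|s|\le\psi(k_0)$. For $2k_0\le|k|\le\eta n$ we have $\psi(k)\ge2\psi(k_0)$, so $sk+T_k\ge0$ and the constraint at $m+k$ holds.

For $|j-m|>\eta n$ and $p=j/n$, item 2 gives $S_j/b_j^E=\ell(p)/\sqrt{p(1-p)}+o(1)$ uniformly. On this range the main term is bounded away from one, and it tends to zero at the endpoints. Thus (ii) gives $S_j\le b_j$, which proves the claim.

Lemma 3 now yields

$$\operatorname{vol}K^\circ(b)=\operatorname{vol}K(b)+o(V_n/n).$$

The same holds for $q$. Indeed, $q$ satisfies (ii) because $q_j\ge n/2-u^2/n-o(n)$ and $n/2-u^2/n\ge\max\{n/4,b_j^E\}$.

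For $|j-m|\le2k_0$, assumption (i) gives $b_j/q_j=1+o(1/n)$ uniformly. By dilation, $\operatorname{vol}K^\circ(b)\sim\operatorname{vol}K^\circ(q)$. Proposition 2 shows that the errors $o(V_n/n)$ are negligible. ∎

### 3.3. Volume of $\mathcal M_E$

We can now answer our question for the Euclidean model.

**Theorem 5** *For admissible Euclidean balls with arbitrary centres and radii,*

$$\Lambda_E\sim c_0\,n^{-1/6}\Big(\frac{2e}\pi\Big)^{n/2}.$$

**Proof** For $|u|\le n/4$ we have $b_j^E=n/2-u^2/n+O(u^4/n^3)$. Theorem 4 and Proposition 2, with $\lambda=\gamma=0$, give $\operatorname{vol}K(b^E)\sim\sqrt{2\pi}\,g(0)n^{-1/6}V_n$. Divide by (1). ∎

**Example 1** For $n=3$, as in [9, Fig. 1], a regular hexagon surrounds a disc and $\Lambda_E=2\sqrt3/\pi\approx1.10$. For $n=50$ the asymptotic expression in Theorem 5 is about $2\cdot10^5$. In the limit, the restriction to events adds as much volume as multiplying $\delta$ by $\sqrt{2e/\pi}\approx1.315$. ♦

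## 4. Restriction to Events of the Kullback-Leibler Model

Write $p_i=P_0(\{i\})$ and $\varepsilon=\sqrt{2\delta}$. A KL ball is admissible exactly when $\delta<-\log(1-\min_ip_i)$, and then

$$\varepsilon^2\le4\min_ip_i\le4/n.\tag{6}$$

Let $\operatorname{kl}(s,p)=s\log\frac sp+(1-s)\log\frac{1-s}{1-p}$. By the log-sum inequality, $\operatorname{kl}(s,P_0(A))$ is the least divergence from $P_0$ of a measure with $P(A)=s$ (compare [9, Thm. 7]). Hence

$$\mathcal M_{KL}=\{P\mid\operatorname{kl}(P(A),P_0(A))\le\delta\text{ for all }A\ne\emptyset,\mathcal X\}.\tag{7}$$

The divergence itself equals $\sum_ip_i\phi(P(\{i\})/p_i-1)$, where $\phi(y)=(1+y)\log(1+y)-y$ for $y\ge-1$.

### 4.1. Uniform Centre

When the centre is uniform, the result differs from the Euclidean one by an explicit bounded factor.

**Theorem 6** *For uniform $P_0$ and any sequence of admissible radii $\delta$,*

$$\Lambda_{KL}\sim c_0\,e^{n\delta/18}\,n^{-1/6}\Big(\frac{2e}\pi\Big)^{n/2}.$$

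**Proof** *The polytope.* Let $t(p)>0$ solve $\operatorname{kl}(p+t,p)=\delta$, and put $v=p(1-p)$. Inverting the series

$$\operatorname{kl}(p+t,p)=\frac{t^2}{2v}-\frac{(1-2p)t^3}{6v^2}+\cdots$$

gives, uniformly for $p\in[\frac14,\frac34]$,

$$t(p)=\varepsilon\sqrt v+\varepsilon^2(1-2p)/6+\varepsilon^3a(p)+O(\varepsilon^4),$$

with $a$ smooth. From $\operatorname{kl}(\frac12+t,\frac12)=2t^2+\frac43t^4+\cdots$ we get $a(\frac12)=-\frac1{24}$.

Put $s=\varepsilon(1-\varepsilon^2/12)/n$ and $b_j=t(j/n)/s$, so that $\mathcal M_{KL}=P_0+sK(b)$. Since $a(p)+\sqrt v/12$ vanishes at $p=\frac12$, (6) gives

$$b_j=b_j^E-\varepsilon u/3+O(|u|/n+n^{-1/2})\qquad(|u|\le n/4).$$

As $|u|/n\le u^4/n^3+n^{-1/3}$, condition (i) of Theorem 4 holds with $\theta=1$ and $\gamma=-\varepsilon/3$. Condition (ii) follows from $\operatorname{kl}(p+t,p)\le t^2/v$ and from $t(p)\sim\varepsilon\sqrt v$, which holds uniformly on compact subsets of $(0,1)$. Therefore

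$$\operatorname{vol}\mathcal M_{KL}\sim(\varepsilon/n)^{n-1}e^{-n\varepsilon^2/12-n\varepsilon^2/18}\operatorname{vol}K(b^E).\tag{8}$$

*The ball.* We have $B_{KL}=P_0+(\varepsilon/n)\mathcal B'$, where

$$\mathcal B'=\Big\{x\in H\ \Big|\ \sum_i\phi(\varepsilon x_i)\le n\varepsilon^2/2\Big\}.$$

By admissibility, equality holds on the whole boundary. Let $w$ be uniform on the boundary of $\mathcal B$, and let $\rho w$ be the boundary point of $\mathcal B'$ in that direction. Then $\operatorname{vol}\mathcal B'/\operatorname{vol}\mathcal B=E\rho^{n-1}$.

By (6), the points of $\mathcal B'$ satisfy $\varepsilon x_i\in[-1,3]$. On this interval $y^2/4\le\phi(y)\le y^2$, so $\frac12\le\rho^2\le2$. By symmetry, a uniform point of $\mathcal B'$ has $Ex_i^2\le2$. With probability tending to one it satisfies $\max_i|x_i|\le L/2$, by Borell's lemma, and $\sum_ix_i^2\ge n/4$, because $\rho^2\ge\frac12$. Hence

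$$E\rho^{n-1}\sim E[\rho^{n-1};\Omega],\qquad\Omega=\{\max_i|w_i|\le L\}.$$

Let $M_k=\frac1n\sum_iw_i^k$. On $\Omega$, Taylor's formula gives

$$1=\rho^2\big(1-\varepsilon\rho M_3/3+\varepsilon^2\rho^2M_4/6+O(\varepsilon^3L^3)\big).$$

Thus $\rho=1+O(\varepsilon L)$ and, uniformly on $\Omega$,

$$(n-1)\log\rho=(1+o(1))\,n\varepsilon M_3/6-n\varepsilon^2M_4/12+o(1).\tag{9}$$

Represent a standard Gaussian vector as $Y_i=\bar Y+\sigma w_i$, with $\bar Y,\sigma,w$ independent. Then $\Pr(\Omega)\to1$, $M_4\to3$ in probability, and

$$\sum_iY_i^3=n\bar Y^3+3n\bar Y\sigma^2+n\sigma^3M_3.\tag{10}$$

So $\sqrt nM_3=n^{-1/2}\sum_i(Y_i^3-3Y_i)+o_{\Pr}(1)$ converges in law to $N(0,6)$.

To take expectations we need uniform integrability. The event $\{|\bar Y|\le n^{-1/2},\ 1\le\sigma\le2\}$ is independent of $w$, and its probability is bounded away from zero. On its intersection with $\Omega$ we have $|Y_i|\le3L$ and, by (10), $\sqrt n|M_3|\le n^{-1/2}|\sum_iY_i^3|+13$. For each fixed $t>0$, therefore,

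$$E\big[e^{t\sqrt n|M_3|};\Omega\big]\le C_t\Big(E\big[\cosh(tn^{-1/2}Y_1^3);\,|Y_1|\le3L\big]\Big)^n\le C_t\big(1+O(1/n)\big)^n .$$

This is bounded. Passing to subsequences along which $n\varepsilon^2$ converges, we deduce from (9) that

$$E\rho^{n-1}\sim e^{n\varepsilon^2/12-n\varepsilon^2/4}=e^{-n\varepsilon^2/6}.$$

Together with (8), this gives $\Lambda_{KL}\sim e^{n\varepsilon^2/36}\Lambda_E=e^{n\delta/18}\Lambda_E$. ∎

### 4.2. Arbitrary Centre

Unlike $\Lambda_E$, the ratio $\Lambda_{KL}$ depends on the centre. One might hope that other centres are better described by events. At the exponential scale, none is.

**Theorem 7** *Taking the infimum over all admissible KL balls on $n$ outcomes,*

$$\lim_{n\to\infty}\ \inf_{P_0,\delta}\Lambda_{KL}^{1/n}=\sqrt{2e/\pi}.$$

**Proof** Theorem 6 gives the upper bound. For the lower bound, let $p_n=\max_ip_i\ge1/n$ and $\Pi=\prod_{i<n}\varepsilon\sqrt{p_i/n}$. All the estimates below are uniform in $P_0$ and $\delta$.

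*The ball.* Its indicator is at most $\exp\big(\frac n2-\frac n{\varepsilon^2}\sum_{i<n}p_i\phi(P(\{i\})/p_i-1)\big)$. By (6), $np_i/\varepsilon^2\ge n/4$, so Laplace's method gives

$$\operatorname{vol}B_{KL}\le e^{n/2}\prod_{i<n}p_i\int_{-1}^\infty e^{-np_i\phi(y)/\varepsilon^2}dy=(2\pi e+o(1))^{n/2}\,\Pi.\tag{11}$$

*The polytope.* Fix $M>0$ and $\eta\in(0,\frac14)$. Let $W_1,\dots,W_{n-1}$ be independent, with density proportional to $e^{-|w|}$ on $[-M,M]$. The entropy $h_M$ of this density tends to $\log(2e)$ as $M\to\infty$. Put $y_i=W_i/\sqrt{np_i}$ for $i<n$, and define $y_n$ by $\sum_{i\le n}p_iy_i=0$.

For $t\ge0$ we have $E(W_i-t)^+\le e^{-t}/2\le\omega(t)$. By rescaling and Jensen's inequality,

$$\sum_{i<n}p_iE(y_i-t)^+\le\sum_{i\le n}\frac{p_i}2\Big(\sqrt{\frac1{np_i}+t^2}-t\Big)\le\omega(t).\tag{12}$$

To control the deviations, let $Z_i(t)=(1+t)p_i(y_i-t)^+$ and $F=\sum_{i<n}(Z_i-EZ_i)$. The function $Z_i$ vanishes beyond $t_i=M/\sqrt{np_i}$, and $|Z_i'|\le p_i(1+t_i)$. Put

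$$\beta_i=p_it_i(1+t_i)=M\sqrt{p_i/n}+M^2/n.$$

Then $|Z_i|\le\beta_i$, $\sum_i\beta_i\le M+M^2$ and $\max_i\beta_i\to0$. By independence and the Cauchy-Schwarz inequality,

$$E\sup_tF(t)^2\le2\int_0^\infty E|FF'|\,dt\le2\Big(\sum_i\beta_i^2\Big)^{1/2}\sum_i\beta_i\longrightarrow0.\tag{13}$$

Both (12) and (13) hold for $-y$ as well.

The variable $\sqrt n\,p_ny_n=-\sum_{i<n}\sqrt{p_i}\,W_i$ is symmetric and unimodal, with variance at most 2. It therefore lies in $[-\eta,\eta]$ with probability at least $\eta/4$. In that case $p_ny_n^2\le\eta^2$, and

$$(1+t)p_n(|y_n|-t)^+\le p_n|y_n|+p_ny_n^2\le2\eta.$$

We combine these facts with $\omega(t)\ge1/(4(1+t))$ and (6). For large $n$, with probability at least $\eta/5$,

$$\sum_{i\le n}p_i(\pm y_i-t)^+\le(1+12\eta)\,\omega(t)\quad\forall t\ge0,\qquad\max_i\varepsilon|y_i|\le2\eta.\tag{14}$$

Suppose that (14) holds, and let $p=P_0(A)$. When $p\le\frac12$, (2) gives

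$$\Big|\sum_{i\in A}p_iy_i\Big|\le\inf_{t\ge0}\{tp+(1+12\eta)\omega(t)\}\le(1+12\eta)\sqrt{p(1-p)}.$$

By taking complements, the final bound holds for every $A$.

Put $\nu=(1+12\eta)/\sqrt{1-2\eta}$ and $P(\{i\})=p_i(1+\varepsilon y_i/\nu)$. Then $P$ is a probability measure and $P\ge(1-2\eta)P_0$. So the second derivative of $\operatorname{kl}(\cdot,p)$ between $p$ and $P(A)$ is at most $1/((1-2\eta)p(1-p))$. Taylor's formula gives $\operatorname{kl}(P(A),p)\le\varepsilon^2/2=\delta$, and $P\in\mathcal M_{KL}$ by (7).

By the law of large numbers, the joint density of $W$, evaluated at $W$, is at most $e^{-(n-1)(h_M-\eta)}$ with probability tending to one. The map $W\mapsto P$ has Jacobian $\Pi/\nu^{n-1}$. For large $n$ we conclude that

$$\operatorname{vol}\mathcal M_{KL}\ge\frac\eta6\Big(\frac{e^{h_M-\eta}}\nu\Big)^{n-1}\Pi .$$

Divide by (11), take $n$-th roots, and let $n\to\infty$, $\eta\to0$ and $M\to\infty$ in this order. The resulting bound is $2e/\sqrt{2\pi e}=\sqrt{2e/\pi}$. ∎

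## 5. Comparison with the Total Variation Model

To explain the factor $n^{-1/6}$, we place the Euclidean distance among the distances $\|P-P_0\|_r$ with $1<r<\infty$. Consider an admissible $L_r$ ball of radius $\delta$. By convexity, $\overline P_r(A)$ is attained by a perturbation of $P_0$ that is constant on $A$ and on $A^c$. This gives

$$\mathcal M_r=P_0+\delta n^{-1/r}K(b),\qquad b_j=nh_r(j/n),\qquad h_r(p)=\big(p^{1-r}+(1-p)^{1-r}\big)^{-1/r}.$$

Note that $1/h_r(p)=(EX^r)^{1/r}$, where $X$ takes the values $1/p$ and $1/(1-p)$ with probabilities $p$ and $1-p$. Since $EX=2$, we have $h_r\le\frac12$, with equality at $p=\frac12$. Hence

$$\mathcal M_r\subseteq B_{TV}^{\delta'}(P_0),\qquad\delta'=\tfrac12\delta n^{1-1/r},$$

and for even $n$ no smaller radius works.

**Theorem 8** *Assume that $B_{TV}^{\delta'}(P_0)$ is admissible, and let $\Phi_n(r)=\operatorname{vol}\mathcal M_r/\operatorname{vol}B_{TV}^{\delta'}(P_0)$.*

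1. *For fixed $r\in(1,2)$, $\ \Phi_n(r)\to\sqrt{(4-2r)/(3-r)}$.*
2. *For $r=2+\lambda n^{-1/3}$ with $\lambda\in\mathbb R$ fixed,*
$$\Phi_n(r)\sim2\sqrt\pi\,e^{-\lambda^3/6}g(\lambda)\,n^{-1/6}.$$
*In particular, $\Phi_n(2)\sim2c_0n^{-1/6}$.*
3. *For fixed $r>2$ there is $c_r>0$ such that $\Phi_n(r)\le e^{-c_rn}$ for large $n$.*

**Proof** After translation and rescaling, the total variation ball is $K(q)$ with $\theta=\gamma=0$. By Proposition 1 and (3), its volume is

$$v_{n-1}=\frac{(2n)^{n-1}}{(n-1)!}\chi_{n-1}\sim V_n/\sqrt2 .$$

Taylor expansion of $h_r$ at $\frac12$ gives, locally uniformly in $r$,

$$b_j=n/2-(r-1)u^2/n+O(u^4/n^3)\qquad(|u|\le n/4).\tag{15}$$

This is condition (i) of Theorem 4 with $\theta=r-1$ and $\gamma=0$.

For $r\le2$, condition (ii) holds because $h_r\ge h_2$. For $r>2$ and $p=j/n$, the bounds $1\le X\le n$ give $EX^r\le n^{r-2}(EX^2)^{r/2}$, so that $h_r\ge n^{-(r-2)/r}h_2$. This gives (ii) when $r=2+O(n^{-1/3})$. Items 1 and 2 now follow from Theorem 4 and Proposition 2.

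For item 3, let $k=\lfloor\eta n\rfloor$. Adding the constraints at $m+k$ and $m-k$ shows that every point of $K(b)$ satisfies

$$0\le2(b_m-S_m)+(b_{m+k}+b_{m-k}-2b_m)+R_k+R_{-k}.$$

By (15) and the last part of Lemma 3, the right-hand side is at most $2n\big((2-r)\eta^2+O(\eta^3)\big)$ on all but an exponentially small fraction of $\mathcal C$. This bound is negative for a small fixed $\eta$. Thus $K(b)$ lies in that exceptional part of $\mathcal C$, and $\operatorname{vol}\mathcal C=O(V_n)$. ∎

## 6. Conclusions

We have measured how much imprecision is added to an admissible Euclidean or Kullback-Leibler model by keeping only its lower probabilities of events. For the Euclidean model, and for the KL model with uniform centre, the volume is multiplied by an explicit factor of order $n^{-1/6}(2e/\pi)^{n/2}$. No other KL centres achieve a smaller exponential rate. Every 2-monotone outer approximation of a ball contains $\mathcal M_d$, so these results also give the least possible cost in volume of 2-monotonicity.

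The comparison with total variation singles out the Euclidean distance. For $1<r<2$, the events describe a set that fills a fixed proportion of a total variation ball. This proportion vanishes at $r=2$, and in a window of width $n^{-1/3}$ around it the volume follows the stable density that also counts critical forests.

Our results are asymptotic and come without explicit error bounds. We have not determined the exact decay rate for $r>2$, and for non-uniform KL centres we give only a lower bound. Balls that reach the boundary of the simplex also remain to be studied.
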